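# Locality of Networked Convex-Concave Games with Friendly and Hostile Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two teams play a zero-sum game whose variables are spread over a network. We ask how far a node must look to find its equilibrium decision, and how this depends on the way the teams are interleaved. Suppose the payoff is smooth and strongly convex-concave with condition number $\kappa$, with no global constraints. Give links within a team length about $2/\sqrt\kappa$ and links between the teams length about $1/\kappa$. Let $d$ be the resulting distance from a variable to the data it does not know. On every network, the best worst-case error, relative to the initial residual, lies between $e^{-d}/2$ and $\sqrt{10}\,e^{-d/2}$. With a larger prefactor, the coefficient $1/2$ in the exponent can be replaced by any number below $(\sqrt5-1)/2$, and by none above it. For messages of unrestricted size, we deduce a necessary and sufficient geometric condition for accuracy $\varepsilon$ to be reachable in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. If teams are assigned by fair coin flips, the optimal number of rounds at a given node is almost surely of order $\sqrt\kappa\log(1/\varepsilon)$ on $\mathbb Z^2$, but of order $\kappa\log(1/\varepsilon)$ on $\mathbb Z^D$ for $D\ge3$.**

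***Index Terms*—Convex-concave games, locality, round complexity, acceleration, first-passage percolation.**

## I. INTRODUCTION

Saddle point problems are harder than minimization problems of the same conditioning. A smooth strongly convex function with condition number $\kappa$ can be minimized with $O(\sqrt\kappa\log(1/\varepsilon))$ gradients [1], while a strongly convex-concave function can require order $\kappa\log(1/\varepsilon)$ [2]. On a network each gradient costs a round of communication, so the presence of an opponent appears to rule out acceleration.

Hu, Xiao and Hou [3] formulated games in which both teams own variables throughout a network, and solved them by Douglas-Rachford splitting. Their model contains an object with no counterpart in minimization: the pattern in which the teams are interleaved. Call a link *friendly* if it couples two variables of one team, and *hostile* otherwise. This paper asks what the pattern of these links determines.

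For smooth strongly convex-concave payoffs, it determines how far influence can travel. A friendly link attenuates a disturbance as much as about $2\sqrt\kappa$ hostile links do, and the worst-case influence is governed by shortest paths with these weights. Acceleration is therefore lost only where hostile links line up into long, fairly direct routes.

Exponential decay of influence is itself well known. Inverses of banded matrices decay at a rate of order $1/\sqrt\kappa$ per link in the positive definite case and $1/\kappa$ in general [4]. Related estimates hold for network optimization [5], [6] and graph-structured nonlinear programs [7]. These bounds use one rate for all links, so they do not see the team assignment. Likewise, the lower bounds in [1], [2] use one specially chosen chain, whereas ours holds on every prescribed network.

The closest algorithmic results count oracle calls separately for the three terms of $f(x)+G(x,y)-g(y)$ [8], [9]. If $f$ and $g$ are strongly convex and $G$ is bilinear, tracing the data read by each call would give an upper bound similar to ours. We need no such decomposition. Moreover, locality and gradient complexity differ for nonlinear coupling. With diagonal condition numbers $\kappa$ and coupling constant $\sqrt\kappa$, order $\kappa^{3/4}$ gradients of the payoff are necessary [9, Theorem 2.4], while our results show that radius $O(\sqrt\kappa)$ gives constant accuracy at each variable.

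The contributions are: 1) two-sided bounds on the error of local procedures on every network, with the best universal exponent; 2) an exact criterion for acceleration, and its evaluation on randomly colored lattices; 3) the optimal residual, up to a squared logarithm of the network size, for smooth unconstrained games without strong convexity. The upper bound adapts the exponential weights of Combes and Thomas [10]. The lower bound borrows impedance matching from the theory of ladder circuits.

Two restrictions should be noted. We do not treat the global constraints of [3]. Our optimal algorithm also transmits payoff data, which the algorithms of [3] avoid. Section V-D gives a short-message alternative for pairwise payoffs with small hostile components.

Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V derives round complexities, Section VI treats lattices, and Section VII concludes.

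## II. GAMES ON TWO-COLORED NETWORKS

### A. Game Formulation

As in [3], each node holds a variable of the minimizing $x$-team, a variable of the maximizing $y$-team, or both. We call each such variable a *block*. Let $V$ be the finite set of blocks, each of dimension at least one, and write $z=(x,y)=(z_v)_{v\in V}$. Put $\sigma_v=1$ on $x$-blocks and $\sigma_v=-1$ on $y$-blocks. Norms are Euclidean or spectral.

Let $\mathcal G=(V,E)$ be a connected undirected graph. An edge $\{u,v\}$ is friendly if $\sigma_u=\sigma_v$ and hostile otherwise. Some edges may also be declared *rigid*. The components of the rigid subgraph, including singletons, are called *clusters*. The payoff and constraints are
$$K(z)=H(z)+\sum_C K_C(z_C),\qquad z_C=(x_C,y_C)\in X_C\times Y_C,$$
where $C$ runs over the clusters. Fix $\kappa_x,\kappa_y>1$ and $\kappa_{xy}>0$.

**Assumption 1.** *Each $K_C$ is a real-valued saddle (convex-concave) function, and $X_C,Y_C$ are nonempty closed convex sets. The function $H$ is twice continuously differentiable, $\nabla^2_{uv}H\equiv0$ unless $u=v$ or $\{u,v\}\in E$, and everywhere*
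$$I\preceq\nabla^2_{xx}H\preceq\kappa_xI,\qquad I\preceq-\nabla^2_{yy}H\preceq\kappa_yI,\qquad\|\nabla^2_{xy}H\|\le\kappa_{xy}.\tag{1}$$

The lower bounds in (1) can be normalized to one by rescaling $x$ and $y$. Only $H$ as a whole must be convex-concave, not its local summands. Local coupling constraints and nonsmooth couplings are represented by rigid edges. By strong convexity-concavity, the game has a unique saddle point $z^*$. We write $F=(\nabla_xH,-\nabla_yH)$.

**Definition 1.** *A profile $z$ is* in equilibrium on *$U\subset V$ if, for every cluster $C\subset U$, $z_C$ is a saddle point of $K$ over $X_C\times Y_C$ with the other blocks held fixed.*

Nothing is required of the blocks outside $U$.

**Lemma 1.** *If $z$ and $z'$ are in equilibrium on $U$, then $\langle F_C(z)-F_C(z'),z_C-z_C'\rangle\le0$ for every cluster $C\subset U$.*

*Proof.* Optimality of $x_C$ gives
$$\langle\nabla_{x_C}H(z),x'_C-x_C\rangle+K_C(x'_C,y_C)-K_C(x_C,y_C)\ge0.$$
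Adding the corresponding condition for $y_C$ yields
$$\langle F_C(z),z'_C-z_C\rangle+K_C(x'_C,y_C)-K_C(x_C,y'_C)\ge0.$$
Add to this the same inequality with $z$ and $z'$ exchanged. □

### B. Local Procedures

The *data* of a block $v$ are the function $F_v$ and the triple $(K_C,X_C,Y_C)$ of its cluster. A possibly randomized procedure is *$U$-local* if it uses only the data of the blocks in $U$, the colored graph, and the constants in (1). With messages of unrestricted size, $r$ rounds of communication on $\mathcal G$ give $v$ exactly the data of its $r$-hop ball $B_r(v)$, as in the model of [11]. A different communication graph only changes $U$.

Let $T_K=\partial_xK\times\partial_y(-K)$ be the saddle subdifferential operator of [3], with the constraints included. A game is *normalized* if the origin is feasible and $T_K(0)$ contains a vector of norm at most one. For a smooth unconstrained game this means $\|\nabla K(0)\|\le1$.

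**Problem 1.** *For $v\in U\subsetneq V$, determine $\operatorname{err}(v,U)$, the infimum over $U$-local procedures of the worst-case expected error in estimating $z_v^*$. The worst case is over normalized games satisfying Assumption 1.*

To state the answer, give rigid edges length zero. Give the other friendly edges of the two teams, and the other hostile edges, the respective lengths
$$\ell_x=\ln\frac{\sqrt{\kappa_x}+1}{\sqrt{\kappa_x}-1},\qquad\ell_y=\ln\frac{\sqrt{\kappa_y}+1}{\sqrt{\kappa_y}-1},\qquad\ell_h=\operatorname{arsinh}\frac1{\kappa_{xy}}.\tag{2}$$
Note that $\cosh\ell_x-1=2/(\kappa_x-1)$, and similarly for $y$. Let $d(v,U)$ be the length of a shortest path from $v$ to $V\setminus U$.

**Example 1** (Cournot competition)**.** Consider the networked Cournot game of [3] with linear prices,
$$K=\sum_i\big[p_i(y_i-x_i)+f_i(x_i)-g_i(y_i)\big],\qquad p_i=\omega_i-\gamma_i\Big(x_i+y_i+\sum_{j\ne i}(\alpha_{ij}x_j+\beta_{ij}y_j)\Big).$$
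The terms $x_iy_i$ cancel, and for $i\ne j$ the coefficient of $x_iy_j$ is $\gamma_i\beta_{ij}-\gamma_j\alpha_{ji}$. Competing in the same market therefore creates no hostile link. Hostile links arise exactly from spillovers that are not reciprocated.

## III. DECAY OF INFLUENCE

For real numbers $(\varphi_u)_{u\in V}$, let $\Phi=\operatorname{diag}(\varphi_uI)$. For a block matrix $N$, put $\mathcal DN=\Phi N-N\Phi$, which has blocks $(\varphi_u-\varphi_w)N_{uw}$. The following standard consequence of Bernstein's inequality keeps all constants independent of the degrees.

**Lemma 2.** *If $N_{uw}=0$ whenever $|\varphi_u-\varphi_w|>t$, then*
$$\|(\cosh\mathcal D-1)N\|\le(\cosh t-1)\|N\|,\qquad\|(\sinh\mathcal D)N\|\le(\sinh t)\|N\|.$$

*Proof.* For unit vectors $p,q$, the function $f(s)=p^Te^{is\Phi}Ne^{-is\Phi}q$ is entire of exponential type at most $t$ and is bounded by $\|N\|$ on $\mathbb R$. Bernstein's inequality [12, Ch. 11] gives $|f'(0)|\le t\|N\|$. Hence $\|\mathcal DN\|\le t\|N\|$. Since $\mathcal DN$ satisfies the same support condition, $\|\mathcal D^kN\|\le t^k\|N\|$ for all $k$. Now sum the power series. □

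**Theorem 1.** *Let Assumption 1 hold, let $U\subsetneq V$, and let $\lambda,\theta\ge0$ satisfy $\lambda^2+\theta<1$. Let $\varphi_u$ be the distance from $u$ to $V\setminus U$ after friendly lengths are multiplied by $\lambda$ and hostile lengths by $\theta$. If $z$ and $z'$ are in equilibrium on $U$, then*
$$\sum_{u\in V}\cosh(2\varphi_u)\,\|z_u-z'_u\|^2\le\frac{1+\lambda^2}{1-\lambda^2-\theta}\,\|z-z'\|^2.\tag{3}$$

*Proof.* Put $\delta=z-z'$, $W_u=\cosh(2\varphi_u)-1$ and $W=\operatorname{diag}(W_uI)$. Integrating the Jacobian of $F$ from $z'$ to $z$ gives $F(z)-F(z')=(S+A)\delta$. Here $S=\operatorname{diag}(S_x,S_y)$ is symmetric, satisfies the first two bounds in (1), and has off-diagonal blocks only on friendly edges. The matrix $A$ is skew-symmetric, is supported on hostile edges, and has $\|A\|\le\kappa_{xy}$.

The weights $W_u$ are nonnegative and constant on clusters. They vanish on clusters not contained in $U$. Lemma 1 therefore gives
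$$\langle W\delta,(S+A)\delta\rangle\le0.\tag{4}$$

Define $S'=(\cosh\mathcal D-1)S$ and $A'=(\sinh\mathcal D)A$. Since $\mathcal D$ annihilates diagonal matrices, we may replace $S_x$ by $S_x-\frac{\kappa_x+1}2I$ when computing $S'$. Lemma 2 then bounds the $x$-part of $S'$ by
$$(\cosh\lambda\ell_x-1)\frac{\kappa_x-1}2\le\lambda^2(\cosh\ell_x-1)\frac{\kappa_x-1}2=\lambda^2.$$
The $y$-part is treated in the same way. Thus
$$\|S'\|\le\lambda^2,\qquad\|A'\|\le\kappa_{xy}\sinh(\theta\ell_h)\le\theta.\tag{5}$$

On symmetrizing (4), the block $S_{uw}$ receives the weight $(W_u+W_w)/2$ and the block $A_{uw}$ receives $(W_u-W_w)/2$. These weights satisfy
$$\tfrac12(W_u+W_w)=2\sinh\varphi_u\sinh\varphi_w+\big(1+\cosh(\varphi_u+\varphi_w)\big)\big(\cosh(\varphi_u-\varphi_w)-1\big),$$
$$\tfrac12(W_u-W_w)=\sinh(\varphi_u+\varphi_w)\sinh(\varphi_u-\varphi_w).$$
With $\delta_\pm=e^{\pm\Phi}\delta$ and $\delta_s=(\sinh\Phi)\delta$, the left side of (4) consequently equals
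$$2\langle\delta_s,S\delta_s\rangle+\langle\delta,S'\delta\rangle+\tfrac12\langle\delta_+,(S'+A')\delta_+\rangle+\tfrac12\langle\delta_-,(S'-A')\delta_-\rangle.$$

Let $Q$ be the left side of (3). Then $\frac12(\|\delta_+\|^2+\|\delta_-\|^2)=Q$ and $2\|\delta_s\|^2=Q-\|\delta\|^2$. Using $S\succeq I$ and (5), we obtain
$$0\ge Q-\|\delta\|^2-\lambda^2\|\delta\|^2-(\lambda^2+\theta)Q,$$
which is (3). □

The two length scales come from (5). A change of weight costs second order across a friendly edge and first order across a hostile one.

## IV. WORST-CASE GAMES

We now show that every path can transmit influence at the rate given by its length, whatever its sequence of colors. The obstacle is reflection at blocks where edges of different types meet. We remove it by scaling each block differently in its two incident terms.

**Theorem 2.** *Let $v_0,\dots,v_N$ be a simple path of length $d$ with no rigid edge. There are two normalized unconstrained quadratic games $K^\pm$ satisfying Assumption 1 whose data differ only at $v_0$, and whose saddle points are $\pm\bar z$ with*
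$$\|\bar z\|\le1,\qquad\|\bar z_{v_N}\|\ge\tfrac12e^{-d}.$$
*Both payoffs are sums of saddle functions of single blocks and single edges. If the path has rigid edges, the same holds with $d$ replaced by any larger number.*

*Proof.* Let $z_k$ be the first coordinate of block $v_k$, and put $\sigma_k=\sigma_{v_k}$. Every other coordinate $t$, of any block $u$, receives the payoff $\sigma_ut^2/2$ and is zero in $\bar z$. Let $\ell_k$ be the length of the edge $\{v_{k-1},v_k\}$, and suppose first that no edge is rigid.

For a friendly edge, define
$$Q_k(p,q)=\sigma_{k-1}\Big[\frac{p^2+q^2}4+\frac{g_k}2(p-q)^2\Big],\qquad g_k=\frac1{2(\cosh\ell_k-1)},\qquad Y_k=g_k\sinh\ell_k.$$
For a hostile edge, define
$$Q_k(p,q)=\sigma_{k-1}\Big[\frac{p^2-q^2}4+g_kpq\Big],\qquad g_k=\frac1{2\sinh\ell_k},\qquad Y_k=g_k\cosh\ell_k.$$
In both cases direct substitution shows that
$$q=e^{-\ell_k}p\quad\Longrightarrow\quad\sigma_{k-1}\partial_pQ_k=Y_kp,\qquad\sigma_k\partial_qQ_k=-Y_kq.\tag{6}$$

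Set $Y_0=Y_{N+1}=\frac12$. For $k=0,\dots,N$, choose positive $b_k$ and $a_{k+1}$ with
$$b_k^2+a_{k+1}^2=2,\qquad b_k^2Y_k=a_{k+1}^2Y_{k+1}=:m_k.\tag{7}$$
On the path coordinates take
$$H=\frac{\sigma_0}4(b_0z_0)^2+\sum_{k=1}^NQ_k(a_kz_{k-1},b_kz_k)+\frac{\sigma_N}4(a_{N+1}z_N)^2.$$

We check (1). By (7), the terms not involving the $g_k$ add up to $\sum_k\sigma_kz_k^2/2$. Friendly $x$-edges have $g_k=(\kappa_x-1)/4$. Their contribution to the Hessian form in a direction $\xi$ is nonnegative and at most
$$\frac{\kappa_x-1}4\sum_k2\big(a_k^2\xi_{k-1}^2+b_k^2\xi_k^2\big)\le(\kappa_x-1)\|\xi\|^2.$$
The same holds for the $y$-team. Hostile edges have $g_k=\kappa_{xy}/2$. By Cauchy-Schwarz and (7), their bilinear form at $(\xi,\eta)$ has modulus at most $\frac{\kappa_{xy}}2\sqrt2\|\xi\|\sqrt2\|\eta\|$. Hence (1) holds.

Define $\bar z_0=1/(2m_0)$ and $b_k\bar z_k=e^{-\ell_k}a_k\bar z_{k-1}$. By (6) and (7),
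$$F_0(\bar z)=2m_0\bar z_0=1,\qquad F_k(\bar z)=(-m_k+m_k)\bar z_k=0\quad(1\le k\le N).$$
Thus $\pm\bar z$ is the saddle point of the normalized game $K^\pm=H\mp\sigma_0z_0$. Strong monotonicity gives $\|\bar z\|\le1$.

The recursion also gives $m_k\bar z_k^2=e^{-2\ell_k}m_{k-1}\bar z_{k-1}^2$. Since $m_0=b_0^2/2\le1$ and $m_N=a_{N+1}^2/2\le1$,
$$\bar z_N=\frac{e^{-d}}{2\sqrt{m_0m_N}}\ge\frac12e^{-d}.$$

For a rigid edge, use the same formulas with an arbitrarily small $\ell_k>0$, and move the term containing $g_k$ from $H$ into the appropriate $K_C$. □

**Remark 1.** *If there are no hostile edges, Theorem 1 allows any $\lambda<1$. If there are no friendly edges, it allows any $\theta<1$. Together with Theorem 2, this shows that (2) lists the exact worst-case decay rates for each type of edge alone.*

## V. DISTRIBUTED ALGORITHMS AND ROUND COMPLEXITY

### A. The Optimal Local Error

**Algorithm 1** Truncated Game at Block $v$

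1. Collect the data of the blocks in $U$.
2. Fix at zero every cluster not contained in $U$.
3. Compute the saddle point $\hat z$ of $K$ in the remaining variables.
4. Return $\hat z_v$.

Put $\lambda_*=(\sqrt5-1)/2$ and $C_\lambda=\sqrt{2(1+\lambda^2)/(1-\lambda-\lambda^2)}$, so that $C_{1/2}=\sqrt{10}$.

**Theorem 3.** *Under Assumption 1, for every $v\in U\subsetneq V$ and $0<\lambda<\lambda_*$,*
$$\tfrac12e^{-d(v,U)}\le\operatorname{err}(v,U)\le C_\lambda e^{-\lambda d(v,U)}.\tag{8}$$
*If the origin is feasible and $g\in T_K(0)$, the error of Algorithm 1 is at most $C_\lambda e^{-\lambda d(v,U)}\|g\|$.*

*Proof.* The operator $T_K$ is strongly monotone with modulus one, so $\|z^*\|^2+\langle g,z^*\rangle\le0$. The restriction of $g$ lies in the saddle subdifferential of the truncated game at the origin, so $\hat z$ satisfies the same inequality. Both points lie in the ball with center $-g/2$ and radius $\|g\|/2$. Hence $\|z^*-\hat z\|\le\|g\|$. Both are in equilibrium on $U$, and (3) with $\theta=\lambda$ gives the upper bound.

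For the lower bound, apply Theorem 2 to a shortest path from $V\setminus U$ to $v$. A $U$-local procedure has the same output distribution on $K^+$ and $K^-$. By the triangle inequality, its expected error is at least $\|\bar z_v\|$ on one of them. □

The threshold $\lambda_*$ cannot be improved, because friendly and hostile routes through the same blocks can reinforce each other.

**Proposition 1.** *For every $\lambda>\lambda_*$ there are $\kappa_x,\kappa_y,\kappa_{xy}$ such that $\operatorname{err}(v,U)e^{\lambda d(v,U)}$ is unbounded over networks of maximum degree four.*

The proof is in the Appendix.

### B. When Acceleration Is Possible

From now on there are no rigid edges, and $\kappa_x=\kappa_y=\kappa_{xy}=\kappa\ge4$. A path with $n_h$ hostile and $n_f$ friendly edges then satisfies
$$\frac{n_h}{2\kappa}+\frac{2n_f}{\sqrt\kappa}\le\text{length}\le\frac{n_h}\kappa+\frac{3n_f}{\sqrt\kappa}.\tag{9}$$
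Write $d_r=d(v,B_r(v))$ and define
$$\Gamma_r(v)=\min\{n_h+n_f^2:\text{ paths from }v\text{ that leave }B_r(v)\}.$$
This quantity depends only on the colored graph. It lies between $r+1$ and $(r+1)^2$, unless $B_r(v)=V$, in which case we set it to $\infty$. Every path in the definition has $n_h\ge\Gamma_r/2$ or $n_f^2\ge\Gamma_r/2$, so (9) gives
$$\Gamma_r\ge16\kappa\ \Rightarrow\ d_r\ge\sqrt{\Gamma_r/\kappa},\qquad\qquad\Gamma_r\le\kappa/4\ \Rightarrow\ d_r<2.\tag{10}$$

For asymptotic statements, let $\mathcal G$ be infinite, connected and locally finite. Let $R_v(\kappa,\varepsilon)$ be the least $r$ such that $\operatorname{err}(v,B_r(v))\le\varepsilon$ on every finite connected induced subnetwork containing $B_{r+1}(v)$. All these subnetworks have the same $d_r$.

Throughout, $0<\varepsilon\le e^{-4}$. By (8) with $\lambda=1/2$, for accuracy $\varepsilon$ in $r$ rounds,
$$d_r\ge3\ln(1/\varepsilon)\ \text{ is sufficient, and }\ d_r\ge\tfrac34\ln(1/\varepsilon)\ \text{ is necessary.}\tag{11}$$
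Since $(r+1)/(2\kappa)\le d_r\le3(r+1)/\sqrt\kappa$, every team assignment satisfies
$$\tfrac18\sqrt\kappa\,\ln(1/\varepsilon)\le R_v(\kappa,\varepsilon)\le6\kappa\ln(1/\varepsilon).\tag{12}$$

**Corollary 1.** *There is a constant $C$ with $R_v(\kappa,\varepsilon)\le C\sqrt\kappa\ln(1/\varepsilon)$ for all $\kappa\ge4$ and $\varepsilon\le e^{-4}$ if and only if $\inf_{r\ge1}\Gamma_r(v)/r^2>0$.*

*Proof.* If $\Gamma_r\ge cr^2$, then (10) and (11) show that any $r\ge3\sqrt{\kappa/c}\,\ln(1/\varepsilon)$ suffices. Conversely, given $r$, take $\kappa=4\Gamma_r$. Then $d_{r'}\le d_r<2$ for all $r'\le r$. By (11), $r<R_v(\kappa,e^{-4})\le8C\sqrt{\Gamma_r}$. □

### C. Games without Strong Convexity

The same quantity interpolates between the rate $1/r^2$ of smooth minimization and the rate $1/r$ of smooth games.

**Theorem 4.** *Let $\mathcal G$ be finite with $n$ blocks, let $r$ be less than its diameter, and put $\Gamma=\min_v\Gamma_r(v)$. Consider unconstrained $C^2$ payoffs $H$ with the sparsity pattern of $\mathcal G$ that have a saddle point of norm at most one and satisfy*
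$$0\preceq\nabla_{xx}^2H\preceq I,\qquad0\preceq-\nabla^2_{yy}H\preceq I,\qquad\|\nabla^2_{xy}H\|\le1.$$
*Suppose each block $v$ outputs $w_v$ by a $B_r(v)$-local procedure. The optimal worst-case expected value of $\|\nabla H(w)\|$ lies between $1/(60\Gamma)$ and $8(4+9\ln n)^2/\Gamma$.*

*Proof.* For the lower bound, take $\kappa=4\Gamma$ and a block $v$ attaining $\Gamma$. By (10) and Theorem 2, there are games $K^\pm$ that $v$ cannot distinguish, with $\|\bar z_v\|\ge e^{-2}/2$. The payoffs $K^\pm/\kappa$ belong to the stated class, and strong monotonicity gives $\|\nabla(K^\pm/\kappa)(w)\|\ge\|w_v\mp\bar z_v\|/\kappa$. One of the two expected residuals is therefore at least $e^{-2}/(8\Gamma)\ge1/(60\Gamma)$.

For the upper bound, put $\Lambda=4+9\ln n$ and $\kappa=\Gamma/\Lambda^2$. Since $F$ is 2-Lipschitz, $\|F(0)\|\le2$. If $\kappa<4$, the output $w=0$ suffices.

Otherwise, run Algorithm 1 at every block on $\tilde H=(\kappa-1)H+\frac12(\|x\|^2-\|y\|^2)$. This payoff satisfies Assumption 1, and $\|\nabla\tilde H(0)\|\le2\kappa$. Its saddle point $\tilde z$ satisfies $F(\tilde z)=-\tilde z/(\kappa-1)$. Monotonicity between $\tilde z$ and a saddle point of $H$ of norm at most one gives $\|\tilde z\|\le1$.

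A block with $B_r(v)=V$ computes $\tilde z_v$ exactly. At every other block, $d_r\ge\Lambda$ by (10). Theorem 3 and $\kappa\le\Gamma\le n^2$ yield
$$\|F(w)\|\le\frac1{\kappa-1}+4\kappa\sqrt{10n}\,e^{-\Lambda/2}\le\frac{4\Lambda^2}{3\Gamma}+\frac2\Gamma\le\frac{8\Lambda^2}\Gamma.\qquad\square$$

### D. Implementation with Short Messages

Call the components of the hostile subgraph *hostile components*. When they are small and friendly couplings are pairwise, acceleration only requires pooling payoffs within each of them. Suppose that $\mathcal G$ has degree at most $\Delta$ and
$$K=K_0+\sum_{e\text{ friendly}}\sigma_ef_e(z_e),\qquad K_0=\tfrac12(\|x\|^2-\|y\|^2)+\sum_CK_C(z_C).\tag{13}$$
Here $C$ runs over the hostile components, with $K_C,X_C,Y_C$ as in Assumption 1. The pair $z_e$ consists of the endpoint blocks of $e$, $\sigma_e$ is their common sign, and $f_e$ is convex with a $\kappa$-Lipschitz gradient.

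Apply Douglas-Rachford splitting, as in [3], with each hostile component treated as one node:
$$\begin{aligned}z^k&=\text{the constrained saddle point of }K_0(z)+\tfrac1{2\rho}\textstyle\sum_e\sigma_e\|z_e-s^k_e\|^2,\\w_e^k&=\operatorname{prox}_{\rho f_e}(2z_e^k-s_e^k),\qquad s_e^{k+1}=s_e^k+w_e^k-z_e^k.\end{aligned}\tag{14}$$
The first step separates over hostile components. The next estimate is an instance of the known rate for a strongly monotone plus a cocoercive operator [13]; we include a short proof.

**Proposition 2.** *For the game (13), let $\rho=\sqrt{\Delta/\kappa}$ and $s_e^*=z_e^*-\rho\nabla f_e(z_e^*)$. Then*
$$\|z^k-z^*\|^2\le\frac1{4\rho}\Big(1+\frac1{\sqrt{\Delta\kappa}}\Big)^{-k}\|s^0-s^*\|^2.$$

*Proof.* Comparing first-order conditions shows that, at $s^*$, the iteration returns $z^*$ and $w_e=z_e^*$. Define
$$a=(z^k_e-z_e^*)_e,\quad b=(w_e^k-z_e^*)_e,\quad p=a-(s^k-s^*),\quad q=\rho\big(\nabla f_e(w_e^k)-\nabla f_e(z_e^*)\big)_e.$$
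The argument of Lemma 1 gives $-\langle p,a\rangle\ge\rho\|z^k-z^*\|^2\ge\rho\|a\|^2/\Delta$. Cocoercivity gives $\langle q,b\rangle\ge\|q\|^2/(\rho\kappa)$. The proximal step gives $a+p=b+q$, so $s^k-s^*=a-p$ and $s^{k+1}-s^*=a-q$. Therefore
$$\|a-p\|^2-\|a-q\|^2=\|p-q\|^2-2\langle p,a\rangle+2\langle q,b\rangle\ge\frac{2(\|a\|^2+\|q\|^2)}{\sqrt{\Delta\kappa}}\ge\frac{\|a-q\|^2}{\sqrt{\Delta\kappa}}.$$
Iterate this inequality, and use $-4\langle p,a\rangle\le\|a-p\|^2$. □

## VI. EXAMPLES ON LATTICES

If the teams occupy two half-planes of $\mathbb Z^2$ separated by a horizontal line, the hostile edges form a matching. Then $\Gamma_r\ge r^2/4$, and acceleration is possible. If the $y$-team holds only the odd sites of one coordinate axis, then $d_r=(r+1)\ell_h$ at the origin, and order $\kappa\ln(1/\varepsilon)$ rounds are needed. Hostile edges have density zero in both cases, so their density does not decide the matter.

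For random assignments, connectivity through hostile edges is known as AB percolation [14]. We use four published facts.

- **(P1)** The site percolation threshold exceeds $1/2$ on $\mathbb Z^2$ [15] and is below $1/2$ on $\mathbb Z^D$ for $D\ge3$ [16].
- **(P2)** Below the threshold, the radius of the open component of a site has an exponential tail [17].
- **(P3)** Above the threshold there is a unique infinite open component. For some $C$, almost surely for all large $r$, any two of its sites in $[-r,r]^D$ are joined by an open path of at most $Cr$ edges [18, Theorem 1.3 and Section 2.1].
- **(P4)** In a finite product probability space, the probability that events occur on disjoint witness sets is at most the product of their probabilities [19].

**Theorem 5.** *Place one block at each site of $\mathbb Z^D$, with nearest-neighbor edges, and assign teams by independent fair coins. In the setting of Section V-B, almost surely,*
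$$R_0(\kappa,\varepsilon)\asymp\begin{cases}\sqrt\kappa\,\ln(1/\varepsilon),&D=2,\\\kappa\,\ln(1/\varepsilon),&D\ge3,\end{cases}$$
*for all $\kappa\ge4$ and $\varepsilon\le e^{-4}$. The implied constants depend only on $D$ and the assignment.*

*Proof.* Write $|u|$ for the $\ell^1$ norm and put $\eta_u=(-1)^{|u|}\sigma_u$. The $\eta_u$ are independent fair signs, and an edge is hostile exactly when $\eta$ agrees at its endpoints. Hostile components are thus the open and closed components of site percolation at parameter $1/2$.

Let $D=2$. We show that paths leaving $B_r(0)$ need linearly many friendly edges. This is a first-passage estimate for random colorings of the kind studied in [20]. By (P1) and (P2), a given site has a hostile path to distance at least $k$ with probability at most $Ce^{-ak}$, for some $C\ge1$ and $a>0$.

Consider a path from $u_0=0$ to a site outside $B_r(0)$. Given $u_i$, let $u_{i+1}$ be the site following the path's last visit to the hostile component of $u_i$. If that visit ends the path, let $u_{i+1}$ be the endpoint, put $j=i$, and stop. Then $j\le n_f$, and the components of $u_0,\dots,u_j$ are distinct. The $i$th component contains a hostile path from $u_i$ to distance at least $|u_{i+1}-u_i|-1$. Also $\sum_i|u_{i+1}-u_i|>r$.

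By (P4) and a union bound over the increments, the probability that such a path exists with $n_f\le cr$ is at most
$$\sum_{j\le cr}e^{-ar/2}B^{j+1},\qquad B=Ce^a\sum_{u\in\mathbb Z^2}e^{-a|u|/2}.$$
For small $c>0$ this is summable in $r$. By Borel-Cantelli, almost surely $\Gamma_r(0)\ge c^2r^2$ for all large $r$. Corollary 1 and (12) give the claim.

Let $D\ge3$. By (P1), there is an infinite hostile component on which $\eta=1$. Join the origin to it by a fixed path of $s\ge1$ edges. For all large $r$, this component contains a site with $|u|=r+1$. By (P3), after enlarging $C$ to cover small $r$,
$$d_r\le\frac{3s}{\sqrt\kappa}+\frac{C(r+1)}\kappa\qquad\text{for all }r.$$
If $\kappa\ge9s^2$, then (11) gives $C(R_0+1)/\kappa\ge\frac34\ln(1/\varepsilon)-1\ge\frac12\ln(1/\varepsilon)$. Since $R_0\ge1$, this is the required lower bound. For $\kappa<9s^2$, the lower bound follows from (12) and $\sqrt\kappa\ge\kappa/(3s)$. The upper bound is in (12). □

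**Remark 2.** *The planar speedup does not rely on long messages. By (P2), with probability tending to one, every hostile component in a square box of $n$ sites has $O(\log^2n)$ sites. For games of the form (13), once payoffs are pooled within these components, an iteration of (14) takes $O(\log^2n)$ rounds with one block-sized vector per link and round. The bound of Proposition 2 then halves every $O(\sqrt\kappa\log^2n)$ rounds. The games of Theorem 2 also have the form (13), so the lower bound for $D\ge3$ applies to the same class.*

## VII. CONCLUSIONS AND FUTURE WORK

For smooth strongly convex-concave games on a network, the worst-case reach of influence is a shortest-path distance in which hostile links are much shorter than friendly ones. This distance determines the optimal local error up to constants in the prefactor and the exponent. It also decides when accelerated round complexity is possible.

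Three questions remain open here. We have not determined the exact exponent between $\lambda_*$ and $1$ for each individual network. We have not characterized the round complexity with bounded messages on general networks. Finally, when hostile links percolate critically, the number of rounds may grow like a power of $\kappa$ strictly between $1/2$ and $1$.

## APPENDIX: PROOF OF PROPOSITION 1

Take $\kappa_{xy}=t$ and $\kappa_x=\kappa_y=1+t^2$. Then (2) gives $\ell_x=\ell_y=2\ell_h$. Since $\lambda>\lambda_*$, we can fix $t$ so large that
$$w:=\operatorname{arsinh}(\lambda_*/t)<\lambda\ell_h.$$
Let $V_n=\{-n,\dots,n\}$ consist of scalar blocks, with teams assigned by parity. Use the hostile edges $\{k,k+1\}$ and the friendly edges $\{k,k+2\}$. Then $d(k,V_n\setminus\{0\})=|k|\ell_h$.

Let $T$ be the shift on $\ell^2(\mathbb Z)$, and put
$$J=\tfrac t2(T-T^{-1}),\qquad M=I+J-J^2.$$
The symmetric part $I-J^2$ preserves parity and lies between $I$ and $(1+t^2)I$. The skew part $J$ reverses parity and has norm at most $t$. Hence the finite section $M_n$ is the operator $F$ of the payoff $H=\frac12z^T\operatorname{diag}(\sigma)M_nz$, which satisfies Assumption 1.

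Let $\mathbf e_0$ be the unit vector at block $0$. Adding $\mp\sigma_0z_0$ to $H$, as in the proof of Theorem 3, shows that
$$\operatorname{err}(k,V_n\setminus\{0\})\ge|(M_n^{-1}\mathbf e_0)_k|,\qquad k\ne0.$$
Since $M$ is bounded and coercive, the Galerkin solutions $M_n^{-1}\mathbf e_0$ converge in $\ell^2$ to $\gamma=M^{-1}\mathbf e_0$.

If the proposition failed, we would have $|\gamma_k|\le Ce^{-\lambda\ell_h|k|}$ for some $C$. The series $\sum_k\gamma_k\zeta^k$ would then be analytic in the annulus $e^{-\lambda\ell_h}<|\zeta|<e^{\lambda\ell_h}$. On the unit circle, and hence on the whole annulus,
$$\big(1+j(\zeta)-j(\zeta)^2\big)\sum_k\gamma_k\zeta^k=1,\qquad j(\zeta)=\tfrac t2(\zeta-\zeta^{-1}).$$
The point $\zeta=e^{-w}$ lies in the annulus and has $j(\zeta)=-\lambda_*$. There the first factor equals $1-\lambda_*-\lambda_*^2=0$, a contradiction. □

## REFERENCES

[1] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

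[2] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Math. Program.*, vol. 194, 2022.

[3] J. Hu, Y. Xiao, and X. Hou, "Distributed solution of networked convex-concave games with coupling constraints," manuscript, Purdue University.

[4] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[5] P. Rebeschini and S. Tatikonda, "Locality in network optimization," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[6] R. Brown, F. Rossi, K. Solovey, M. Tsao, M. T. Wolf, and M. Pavone, "On local computation for network-structured convex optimization in multiagent systems," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[7] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

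[8] E. Borodich, A. Gasnikov, and D. Kovalev, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," in *Proc. ICML*, 2025.

[9] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov, "Optimal oracle complexity of saddle-point problems with nonlinear coupling," arXiv:2612.50851.

[10] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[11] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[12] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[13] P. Giselsson, "Tight global linear convergence rate bounds for Douglas-Rachford splitting," *J. Fixed Point Theory Appl.*, vol. 19, 2017.

[14] M. J. Appel and J. C. Wierman, "On the absence of infinite AB percolation clusters in bipartite graphs," *J. Phys. A*, vol. 20, 1987.

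[15] Y. Higuchi, "Coexistence of the infinite (∗) clusters: A remark on the square lattice site percolation," *Z. Wahrsch. Verw. Gebiete*, vol. 61, 1982.

[16] M. Campanino and L. Russo, "An upper bound on the critical percolation probability for the three-dimensional cubic lattice," *Ann. Probab.*, vol. 13, 1985.

[17] M. V. Menshikov, "Coincidence of critical points in percolation problems," *Soviet Math. Dokl.*, vol. 33, 1986.

[18] A. Drewitz, B. Ráth, and A. Sapozhnikov, "On chemical distances and shape theorems in percolation models with long-range correlations," *J. Math. Phys.*, vol. 55, 2014.

[19] D. Reimer, "Proof of the van den Berg-Kesten conjecture," *Combin. Probab. Comput.*, vol. 9, 2000.

[20] L. Fontes and C. M. Newman, "First passage percolation for random colorings of $\mathbb Z^d$," *Ann. Appl. Probab.*, vol. 3, 1993.
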